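\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}

\newcommand{\BC}{$\textsc{BCMCFP}_{\mathbb{R}}$\xspace}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{On the Exact and Approximate Realizability of Curves as Pareto Frontiers of Budget-Constrained Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal value of a budget-constrained minimum cost flow problem is a convex function of the budget. We ask how many edges a network needs in order to produce a \emph{prescribed} function. The classical construction by parallel edges uses one edge per linear piece, and $\Theta(\varepsilon^{-1/2})$ edges to approximate a smooth curve within $\varepsilon$. We show that exponentially fewer edges often suffice. Every convex polynomial is realized exactly on $\{0,\dots,N\}$ by a network whose size is polynomial in $\log N$, the degree, and the encoding length. The same holds for convex sequences that are computed by small Boolean formulas and whose second differences have few monotone runs. Analytic curves need only $\log^{\Oh(1)}(1/\varepsilon)$ edges. For strongly convex curves with $r$ bounded derivatives, the worst-case number of edges is $\varepsilon^{-1/r}$ up to logarithmic factors, even if arbitrary real data are allowed. Our networks are planar, have treewidth at most three, and charge a fee on a single edge.
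\end{abstract}

\begin{keyword}
minimum cost flow \sep Pareto frontier \sep convex costs \sep approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the budget-constrained minimum cost flow problem (\BC), each edge has a cost and a usage fee, and one seeks a cheapest flow whose total fee is at most $B$. As $B$ varies, the optimal value traces the Pareto frontier of costs and fees. Holzhauser, Krumke, and Thielen~\cite{HKT} search this frontier in their exact algorithm and approximate it in their first approximation scheme. In this paper, we reverse the direction: \emph{given a convex curve, how large must a network be to have this curve as its frontier?} The answer also tells us which nonlinear costs and fees can be modeled compactly within the linear problem.

To the best of our knowledge, the only general construction in use replaces each linear piece by a parallel edge (cf.~\cite[Ch.~14]{AMO}). It needs $N$ edges for $N$ pieces and $\Theta(\varepsilon^{-1/2})$ edges for accuracy $\varepsilon$ (cf.~\cite{Rote}). Ruhe~\cite{Ruhe} used the networks of Zadeh~\cite{Zadeh} to obtain frontiers with exponentially many pieces, and the counting gadget of Disser and Skutella~\cite{DS} produces a parabola with $\Oh(\log N)$ edges. These constructions rely on repeated reflection, so their curves are highly symmetric. Small \emph{general} linear programs are known for the disc by Ben-Tal and Nemirovski~\cite{BN}, for polytopes generated by reflections~\cite{KP}, and for polynomials of fixed degree~\cite{BFMP}. However, they use arbitrary coefficients, whereas a network can neither multiply nor copy a flow value.

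We show that no symmetry is needed. A convex sequence is represented exactly by a small network if it is computed by small Boolean formulas and its second differences have few monotone runs (Theorem~\ref{thm:exact}). This covers all convex polynomials and reduces flows with such costs and fees to a single instance of \BC of polynomial size (Corollary~\ref{cor:reduction}). For analytic curves, we lower the number of edges from $\Theta(\varepsilon^{-1/2})$ to $\log^{\Oh(1)}(1/\varepsilon)$ (Theorem~\ref{thm:analytic}). For strongly convex curves with $r$ bounded derivatives, we determine it up to logarithmic factors (Theorem~\ref{thm:smooth}). Our construction carries out a computation in small perturbations of a parabola. In this respect, it resembles the $\varepsilon$-sensitive computations of Hrube\v{s}~\cite{Hrubes} and the virtual extended formulations of Hertrich and Loho~\cite{HL}. The parabola is then paid for out of the curvature of the given curve.

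\section{Preliminaries}

\subsection{Problem Definition}

An \emph{instance} of \BC consists of a directed multigraph with a source $s$, a sink $t$, capacities $u_e\ge0$, costs $c_e$ of arbitrary sign, and fees $b_e\ge0$. A flow $x$ satisfies $0\le x\le u$ and flow conservation at all nodes except $s$ and $t$. We treat the budget as a variable and define
\[
 \Phi(B):=\min\{c(x): x \text{ is a flow with } b(x)\le B\}.
\]
The strictly decreasing part of the graph of $\Phi$ is the Pareto frontier. The instance \emph{$\varepsilon$-approximates} $f\colon[0,1]\to\mathbb{R}$ if $|\Phi-f|\le\varepsilon$ on $[0,1]$. Our constructions use rational data; clearing denominators only rescales the two axes.

\subsection{Two-Terminal Networks}

A \emph{network} is a directed multigraph with terminals $s\neq t$, rational costs, and rational lower and upper bounds of arbitrary sign. Its \emph{cost function} $F(v)$ is the minimum cost of an $s$-$t$-flow of value $v$. It is convex and, if the bounds are integral, linear between consecutive integers (cf.~\cite{AMO}).

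We write $\Delta F(i):=F(i+1)-F(i)$. A network with integral bounds \emph{represents} the sequence $\sigma=(\sigma_0,\dots,\sigma_{N-1})$ if $F$ has domain $[0,N]$ and $\Delta F(i)=\sigma_i$ for all $i$. The \emph{merge} of two sequences lists the entries of both in non-decreasing order, with multiplicities. The sequence $\sigma^{[W]}$ repeats each entry of $\sigma$ exactly $W$ times.

\begin{lemma}\label{lem:ops}
A constant sequence is represented with one edge. If $\sigma$ and $\sigma'$ are represented with $S$ and $S'$ edges, then
\begin{itemize}
\item their merge and, for equal lengths, their sum are represented with $S+S'$ edges,
\item $\sigma^{[W]}$ and $\alpha\sigma$ for rational $\alpha\ge0$ are represented with $S$ edges, and
\item each segment $(\sigma_i,\dots,\sigma_{j-1})$ is represented with $S+2$ edges.
\end{itemize}
\end{lemma}

\begin{proof}
A series composition has cost function $F+F'$. A parallel composition has the infimal convolution $\min_w (F(w)+F'(v-w))$ as its cost function, which merges the marginal costs by convexity. For the second item, multiply the bounds by $W$ or the costs by $\alpha$. For the third, add an edge with bounds $[i,j]$ in series and then an edge with bounds $[-i,-i]$ in parallel, both of cost zero. \qed
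\end{proof}

We use Lemma~\ref{lem:ops} without further mention. The only other building block is a version of the counting gadget, whose short proof we include:

\begin{lemma}[cf.~\cite{Zadeh,DS}]\label{lem:count}
Each non-decreasing arithmetic progression of length $N\ge2$ is represented with $\Oh(\log N)$ edges.
\end{lemma}

\begin{proof}
Suppose that $(1,3,\dots,2n-1)$ is represented by a network with cost function $F$. Add new terminals $s',t'$ and edges $(s',s)$, $(t',s)$, $(t,s')$, $(t,t')$ with bounds $[0,n]$ and cost zero. A flow of value $v$ from $s'$ to $t'$ sends at least $|v|$ units from $s$ to $t$, and exactly $|v|$ units are possible. Since $F$ is increasing, the new cost function is $F(|v|)$ on $[-n,n]$. After adding a parallel edge with bounds $[n,n]$, the network represents $(-2n+1,\dots,-1,1,\dots,2n-1)$. Adding the constant $2n$ yields $(1,3,\dots,4n-1)$. Thus, six edges double the length. Taking a segment, scaling, and adding a constant shows the claim. \qed
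\end{proof}

All networks that we build in Lemmas~\ref{lem:stairs}--\ref{lem:glue} arise from single edges by series composition, parallel composition, and the doubling step above. After adding the edge $\{s,t\}$, they are therefore obtained by gluing triangles and copies of $K_4$ along edges. Hence, they are planar and have treewidth at most three. Series and parallel compositions alone would not suffice, since they yield at most one linear piece per edge. The following conversion preserves planarity and the treewidth bound.

\begin{lemma}\label{lem:instance}
For each network with $S$ edges whose cost function $F$ has domain $[0,N]$, there is an instance of \BC with at most $2S+1$ edges, only one of which has a non-zero fee, such that $\Phi(B)=\min_{0\le v\le B}F(v)-F(0)$ for $B\in[0,N]$.
\end{lemma}

\begin{proof}
The residual network of a cheapest flow of value zero has lower bounds zero and cost function $F-F(0)$. Add an edge with capacity $N$, cost zero, and fee one in series. \qed
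\end{proof}

\subsection{Boolean Formulas}

An integer sequence $(a_i)_{0\le i<n}$ has \emph{depth} $D$ if the sign and each binary digit of $a_i$ are computed from the binary digits of $i$ by a formula of depth at most $D$. Formulas may use constants and arbitrary gates with two inputs. Sequences indexed by other intervals are first renumbered from zero. For $k\ge2$, a sequence is \emph{$k$-simple} if it has depth $\log_2k$ and if its length and the absolute values of its entries are at most $2^k$.

We use two classical facts. First, a formula of size $k$ has an equivalent formula of depth $\Oh(\log k)$~\cite{Spira}, so $k$ measures formula size up to a polynomial. Second, two integers with $k$ digits can be compared, and $k$ such integers can be added or multiplied, in depth $\Oh(\log k)$, by formulas that are constructible in time $k^{\Oh(1)}$. For the product, this is due to Beame, Cook, and Hoover~\cite{BCH}.

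\section{Exact Representations}\label{sec:exact}

We proceed in three steps. We first write the truth table of a formula into a parabola in the form of small dents. We then widen these dents to smooth bumps. Finally, we assemble the given curve from bumps of all widths. In the first two steps, all sequences have length $2^{\Oh(k)}$, so an arithmetic progression costs $\Oh(k)$ edges. All hidden constants in this section are absolute.

\subsection{Evaluating Formulas}

For a rational sequence $p$, we write $w(p)\le T$ if $(Ki+p_i)_i$ is represented with at most $Tk$ edges for some rational $K\in[0,T]$. By adding a progression, we can then raise $K$ to any larger value with $\Oh(k)$ further edges. Clearly, $w$ is subadditive and $w(\alpha p)\le w(p)$ for rational $\alpha\in[0,1]$. Let $\|p\|:=\max\{w(p),w(-p)\}$.

\begin{lemma}\label{lem:stairs}
For integers $r$ and $2\le q\le 2^{\Oh(k)}$, the sequence $p_i=\lfloor(i+r)/q\rfloor$ satisfies $\|p\|=\Oh(1)$.
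\end{lemma}

\begin{proof}
Up to a constant, $p$ is a segment of $(0,1,2,\dots)^{[q]}$. Likewise, $(i-p_i)_i$ is, up to a constant, a segment of $(i-\lfloor i/q\rfloor)_i$. The latter is the merge of the progressions $(0,1,2,\dots)$ and $(q-1,2(q-1),\dots)$. \qed
\end{proof}

By taking differences, we get $\|p\|=\Oh(1)$ if $p_i$ is the digit $\lfloor(i+2^\theta)/2^{\theta+1}\rfloor-\lfloor i/2^{\theta+1}\rfloor$ of $i$, or the indicator $\lfloor i/q\rfloor-\lfloor(i-1)/q\rfloor$ of the multiples of $q$. For a sequence $a$, let
\[
 a^\pm:=(-a_0,a_0,-a_1,a_1,\dots).
\]
The alternating sequence $\mathbf{1}^\pm$ is an affine function of the last digit of $i$, so $\|\mathbf{1}^\pm\|=\Oh(1)$ as well. Products and absolute values of sequences are taken entrywise.

Disser and Skutella~\cite{DS} place two oppositely perturbed counting gadgets side by side in order to detect a solution of \textsc{Partition}. We use such a pair as a gate: merging $(Ki+p_i)_i$ with $(Ki-p_i)_i$ computes $|p|$, in a form that can be fed into the next gate.

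\begin{lemma}\label{lem:gate}
Let $\chi\in\{\mathbf{1},\mathbf{1}^\pm\}$ and let $\alpha,\beta$ be $0/1$-sequences of the same length as $\chi$ with $\|\chi\alpha\|,\|\chi\beta\|\le T$, where $T\ge1$. If $\gamma$ results from applying a Boolean gate entrywise to $\alpha$ and $\beta$, then $\|\gamma^\pm\|=\Oh(T)$.
\end{lemma}

\begin{proof}
For $\alpha'\in\{\alpha,1-\alpha\}$ and $\beta'\in\{\beta,1-\beta\}$, let $p:=\chi\cdot(\alpha'+\beta'-\frac12)$. Then $|p|=\alpha'\beta'+\frac12$ and $\|p\|\le K$ for some integer $K\ge3$ with $K=\Oh(T)$. Both $(Ki+p_i)_i$ and $(Ki-p_i)_i$ are represented with $\Oh(Tk)$ edges. Since $|p_i|\le K/2$, their merge has the entries
\[
 K\lfloor j/2\rfloor+(|p|^\pm)_j .
\]
Adding $K\lfloor(j+1)/2\rfloor$, which takes $\Oh(k)$ edges, gives $Kj+(|p|^\pm)_j$. Hence, $(\alpha'\beta')^\pm=|p|^\pm-\frac12\mathbf{1}^\pm$ satisfies $w((\alpha'\beta')^\pm)=\Oh(T)$.

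Each of $\gamma$ and $1-\gamma$ is a sum of at most four products $\alpha'\beta'$. Since $-\gamma^\pm=(1-\gamma)^\pm-\mathbf{1}^\pm$, the claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:formula}
Let $\beta\in\{0,1\}^n$ have depth $D\ge1$ and let $P:=2^{D+1}$. Define a sequence $d$ of length $Pn$ by $d_{Pj}:=-\beta_j$, $d_{Pj+1}:=\beta_j$, and $d_i:=0$ otherwise. Then $\|d\|\le2^{\Oh(D)}$.
\end{lemma}

\begin{proof}
Pad the formula so that all leaves are at distance $D$ from the root. Let $\chi_0:=\mathbf{1}$ and $\chi_h:=\mathbf{1}^\pm$ for $h\ge1$, where $\chi_h$ has length $2^hn$. We claim that, for some constant $C$, the sequence $\gamma\in\{0,1\}^n$ computed at a node of height $h$ satisfies $\|\chi_h\gamma^{[2^h]}\|\le C^{h+1}$. For leaves, this follows from Lemma~\ref{lem:stairs}. The induction step is Lemma~\ref{lem:gate}, because $(\gamma^{[2^h]})^\pm=\chi_{h+1}\gamma^{[2^{h+1}]}$.

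Now let $\alpha$ be the indicator of the multiples of $2^D$. These are even, so $\chi_D\alpha=-\alpha$ and $\|\chi_D\alpha\|=\Oh(1)$. Since $d=(\alpha\cdot\beta^{[2^D]})^\pm$, one more application of Lemma~\ref{lem:gate} shows the claim. \qed
\end{proof}

\subsection{Smooth Bumps}

Call $g\colon\{0,\dots,N\}\to\mathbb{Q}$ \emph{$(S,K)$-admissible} if $(K'z+\Delta g(z))_{0\le z<N}$ is represented with at most $S$ edges for some $K'\in[0,K]$. Thus, $K$ bounds the curvature of a parabola that is able to carry $g$. Both parameters are additive under sums. Multiplying $g$ by $\alpha\ge0$ multiplies $K$ by $\alpha$, and adding a constant to $g$ changes nothing.

For positive integers $R$ and $W$, define the bump $\psi_W\colon\mathbb{Z}\to\mathbb{Z}$ by
\begin{equation}\label{eq:psi}
 \sum_z\psi_W(z)X^z=\frac{X^2(1-X^W)^2(1-X^{RW})}{(1-X)^3}.
\end{equation}
It is a discrete quadratic spline with support $\{2,\dots,(R+2)W-1\}$. Hence, $\psi_W(z-iW)$ vanishes for $0\le z\le N$ unless $i$ belongs to
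\[
 I_W:=\{i\in\mathbb{Z}:-R-2\le i\le N/W\}.
\]
The polynomial in \eqref{eq:psi} is the product of $1+X+\dots+X^{W-1}$ and a polynomial with coefficient sum $RW^2$. Therefore,
\begin{equation}\label{eq:unity}
 \sum_{i\in I_W}\psi_W(z-iW)=RW^2\qquad\text{for }0\le z\le N.
\end{equation}

\begin{lemma}\label{lem:bumps}
There is a constant $C_1$ such that the following holds for $N\le2^k$ and each $k$-simple sequence $a$ with $|a_i|\le A$.
\begin{itemize}
\item[(a)] If $a$ is indexed by $\{0,\dots,N\}$, then $z\mapsto a_z$ is $(k^{C_1},k^{C_1}A)$-admissible.
\item[(b)] If $a$ is indexed by $I_W$, where $R,W\le2^k$ and $R-1\ge k^{C_1}$ is a power of two, then $z\mapsto\sum_ia_i\psi_W(z-iW)$ is $(k^{C_1}R,\,k^{C_1}RA)$-admissible.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $A=\max_i|a_i|\ge1$. The sequence $\bar a_i:=A-a_i$ has entries in $[0,2A]$ and depth $D=\Oh(\log k)$. Let $P:=2^{D+1}$. For any $\beta\in\{0,1\}^n$ of depth $D$ with $n\le2^k$, the sequence $d$ of Lemma~\ref{lem:formula} satisfies $w(d)\le K_0$ for an integer $3\le K_0\le k^{\Oh(1)}$.

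(a) Extended by zeros, $d$ equals $\Delta g_\beta$, where $g_\beta(Pj+1):=-\beta_j$ and $g_\beta:=0$ elsewhere. By merging with two progressions, we can extend $(K_0z+d_z)_z$ to the left and to the right. Hence, all translates of $g_\beta$ by at most $2^{\Oh(k)}$ are $(k^{\Oh(1)},K_0)$-admissible.

For each residue $r$ modulo $P$ and each position $\theta$, let $\beta_j$ be the digit of $\bar a_{Pj+r}$ in position $\theta$. Since $P$ is a power of two, $\beta$ has depth $D$. The sum of the corresponding translates, multiplied by $2^\theta$, is $-\bar a_z=a_z-A$. There are $\Oh(Pk)$ terms and $\sum_\theta2^\theta\le4A$, which proves (a).

(b) For large enough $C_1$, we have $R-2\ge K_0$. Thus, the strictly increasing sequence of non-negative integers
\[
 y_i:=W\bigl((R-2)i+1+d_i\bigr),\qquad 0\le i<Pn,
\]
is represented with $k^{\Oh(1)}$ edges. Let $\mu$ be the merge of $y^{[W]}$ and $(0,1,2,\dots)$. In $\mu$, the value $y_i$ occupies the positions $y_i+Wi,\dots,y_i+Wi+W$, and every other value occurs once. With $H(z):=\min\{\max\{z,0\},W\}$ and $z_i:=W((R-1)i+1)$, this means that
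\[
 \mu_z=z-\sum_{i<Pn}H(z-z_i-Wd_i).
\]
Next, consider $\nu_z:=\sum_{i<Pn}H(z-z_i)$. This sequence is the merge of the progression $(0,1,\dots,PnW)$, the sequence $(W,2W,\dots,(Pn-1)W)^{[(R-2)W]}$, and constant sequences with the values $0$ and $PnW$. Its initial segments of length $2^{\Oh(k)}$ are thus represented with $\Oh(k)$ edges.

In the sum $\mu+\nu$, all terms with $d_i=0$ cancel. Let $\tau(z):=H(z)-H(z-W)$ and $Q:=(R-1)P$. If $\beta_j=1$, then $i=Pj$ contributes $-\tau(z-QWj)$ and $i=Pj+1$ contributes $\tau(z-QWj-RW)$. The generating function of $\tau$ is $X(1-X^W)^2/(1-X)^2$, so \eqref{eq:psi} gives $\Delta\psi_W(z)=\tau(z)-\tau(z-RW)$. Consequently,
\[
 \mu_z+\nu_z=z-\sum_j\beta_j\,\Delta\psi_W(z-QWj).
\]
Merging with a progression extends this sequence to negative $z$. Hence, all translates of $-\sum_j\beta_j\psi_W(z-QWj)$ by at most $2^{\Oh(k)}$ are $(k^{\Oh(1)},1)$-admissible.

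Since $Q$ is a power of two, we can split $\bar a$ by residues modulo $Q$ and by digits as in (a). This shows that $-\sum_i\bar a_i\psi_W(z-iW)$ is $(k^{\Oh(1)}Q,4AQ)$-admissible. By \eqref{eq:unity}, this function differs from the desired one by a constant. \qed
\end{proof}

\subsection{Convex Sequences}

The bump $\psi_W$ has height of order $W^2$, but the curvature required in Lemma~\ref{lem:bumps} does not depend on $W$. This matches the size of the coefficients in the usual multilevel spline expansion of a function with bounded second differences (cf.~\cite{DL}).

\begin{lemma}\label{lem:local}
There is a constant $C_2$ such that the following holds. If $f\colon\{0,\dots,N\}\to\mathbb{Z}$ is $\ell$-simple and $\kappa\le\Delta^2f\le(1+\ell^{-C_2})\kappa$ for an integer $\kappa\ge0$, then $\Delta f$ is represented with $\ell^{\Oh(1)}$ edges.
\end{lemma}

\begin{proof}
We may assume that $N\ge2$ and, after replacing $\ell$ by a fixed power, that $\ell$ exceeds any given constant. Let
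\[
 g(z):=f(z)-f(0)-z\,\Delta f(0)-\kappa z(z-1)/2
\]
and $\delta:=\max\Delta^2g$. Extend $g$ to $\mathbb{R}$ by linear interpolation and by prolonging its first and last piece. Let $q$ be the linear interpolation of $z^2/2$ at the integers, so that $x^2/2\le q(x)\le x^2/2+1/8$. Then $0\le g\le\delta q$, and both $g$ and $\delta q-g$ are convex. By Jensen's inequality, each random variable $Y$ with mean $x$ and $|Y-x|\le L$, where $L\ge1$, satisfies
\begin{equation}\label{eq:jensen}
 0\le\mathbb{E}\,g(Y)-g(x)\le\delta\bigl(\mathbb{E}\,q(Y)-q(x)\bigr)\le\delta L^2 .
\end{equation}

Let $R$ be an odd number with $5\le R\le2^\ell$, to be fixed below, and let $\rho:=(R+2)/2$. Let $W^*$ be the smallest power of two with $W^*\ge N$. For $W=1,2,4,\dots,W^*$, define
\[
 \varphi_W:=\frac{\psi_W}{RW^2},\qquad x_{W,i}:=(i+\rho)W+\tfrac12,\qquad
 G_W(z):=\sum_{i\in\mathbb{Z}}g(x_{W,i})\,\varphi_W(z-iW).
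\]
We examine the terms of the decomposition
\begin{equation}\label{eq:telescope}
 g=(g-G_1)+\sum_{W<W^*}(G_W-G_{2W})+G_{W^*}\qquad\text{on }\{0,\dots,N\}.
\end{equation}

By \eqref{eq:psi}, we have $\varphi_{2W}(z)=\sum_j\lambda_j\varphi_W(z-jW)$, where $\sum_j\lambda_jX^j=(1+X)^2(1+X^R)/4$. The even indices $0,2,R+1$ have the weights $\frac14,\frac14,\frac12$, and the odd indices $1,R,R+2$ have the weights $\frac12,\frac14,\frac14$. Each of these is a probability distribution with mean $\rho$. Substituting, we get $G_W-G_{2W}=\sum_ie_{W,i}\,\varphi_W(\cdot-iW)$ with
\[
 e_{W,i}:=g(x_{W,i})-\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\lambda_j\,g\bigl(x_{W,i}+(\rho-j)W\bigr).
\]
By \eqref{eq:jensen}, it holds that $|e_{W,i}|\le\delta R^2W^2$. For $W=W^*$, let $e_{W,i}:=g(x_{W,i})$. The same bound then holds for $i\in I_W$, because $|x_{W,i}|\le RW$ and $0\le g\le\delta q$.

All arguments of $g$ above lie in $\frac12\mathbb{Z}$, so $8e_{W,i}$ is an integer. It is obtained from $i\in I_W$ by a constant number of evaluations of $f$, comparisons, and arithmetic operations on numbers with $\Oh(\ell)$ digits. Hence, $(8e_{W,i})_{i\in I_W}$ is $k$-simple for some $k=\ell^{\Oh(1)}$ with $k\ge\ell$ that does not depend on $R$. We now let $R-1$ be the smallest power of two that is at least $k^{C_1}$. Then $R=\ell^{\Oh(1)}$, so indeed $R\le2^\ell$. Apply Lemma~\ref{lem:bumps}(b) with $A=8\delta R^2W^2$ and divide by $8RW^2$. It follows that each of the $\Oh(\ell)$ terms of \eqref{eq:telescope} except the first is $(k^{C_1}R,\,k^{C_1}R^2\delta)$-admissible.

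Since $\psi_1$ is the indicator of $\{2,\dots,R+1\}$, the value $G_1(z)$ is the average of $g$ over the $R$ integers centered at $z$. Thus, $R(g-G_1)$ is integral, $\ell^{\Oh(1)}$-simple, and bounded by $\delta R^3$ due to \eqref{eq:jensen}. So Lemma~\ref{lem:bumps}(a) covers the first term.

In total, $g$ is $(\ell^{\Oh(1)},\ell^{C_2}\delta)$-admissible for an absolute constant $C_2$. By assumption, $\ell^{C_2}\delta\le\kappa$. Adding a non-decreasing progression therefore yields $\Delta f(0)+\kappa z+\Delta g(z)=\Delta f(z)$. \qed
\end{proof}

It remains to cut a given sequence into parts of nearly constant curvature:

\begin{theorem}\label{thm:exact}
Let $f\colon\{0,\dots,N\}\to\mathbb{Z}$ be $\ell$-simple. Suppose that $\Delta^2f$ is non-negative and can be split into $r\ge1$ monotone segments. Then $\Delta f$ is represented with $r\cdot\ell^{\Oh(1)}$ edges. If $f$ is decreasing and $f(0)=0$, the polygonal line through the points $(z,f(z))$ is thus the Pareto frontier of an instance of \BC with $r\cdot\ell^{\Oh(1)}$ edges.
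\end{theorem}

\begin{proof}
Every restriction of $f$ to an interval is $\ell'$-simple for some $\ell'=\ell^{\Oh(1)}$. The values of $\Delta^2f$ are integers in $[0,2^{\ell+2}]$. Hence, each monotone segment splits into $\ell^{\Oh(1)}$ intervals on which $\Delta^2f$ is zero or varies by a factor of at most $1+(\ell')^{-C_2}$. For each such interval $[z_1,z_2]$, Lemma~\ref{lem:local} applied to $f$ on $\{z_1,\dots,z_2+1\}$ represents $(\Delta f(z_1),\dots,\Delta f(z_2))$. Since $\Delta f$ is non-decreasing, it is the merge of these sequences and the single entry $\Delta f(N-1)$. The last statement follows from Lemma~\ref{lem:instance}. \qed
\end{proof}

All steps of the construction are explicit, all numbers have encoding length $\ell^{\Oh(1)}$, and the intervals can be found by binary search. Given the formulas and the monotone segments, the network is therefore computable in time $r\cdot\ell^{\Oh(1)}$.

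Now let $p$ be a rational polynomial of degree $d$. After clearing denominators, its values on $\{0,\dots,N\}$ are $\ell$-simple for some $\ell$ that is polynomial in $d$, $\log N$, and the encoding length of $p$. Moreover, $\Delta^2p$ has at most $d+1$ monotone segments, which are found by isolating the roots of $\Delta^3p$. This gives the following corollary:

\begin{corollary}\label{cor:poly}
If a rational polynomial $p$ is convex on $\{0,\dots,N\}$, then a network representing $(\Delta p(z))_{0\le z<N}$ can be computed in time polynomial in $\log N$ and in the degree and the encoding length of $p$. \qed
\end{corollary}

Consider the generalization of \BC in which each edge $e$ has an integral capacity $u_e\ge1$, a cost polynomial $p_e$, and a fee polynomial $q_e$, given by their lists of coefficients. Both vanish at zero, are convex on $\{0,\dots,u_e\}$, and are interpolated linearly between integers, and $q_e$ is non-decreasing. Parallel edges reduce this problem to \BC in pseudo-polynomial time only.

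\begin{corollary}\label{cor:reduction}
Each instance with such costs and fees can be transformed in polynomial time into an instance of \BC that has the same optimal value for every budget.
\end{corollary}

\begin{proof}
Take the networks for $p_e$ and $q_e$ from Corollary~\ref{cor:poly} and pass to the residual networks of integral cheapest flows of value zero. The one for $q_e$ has no negative cycle and, since $q_e(1)\ge0$, no negative $s$-$t$-path. Thus, there are potentials $\pi$ with $\pi_t\ge\pi_s$ and $c_a+\pi_v-\pi_w\ge0$ for all of its edges $a=(v,w)$. Using these reduced costs and adding an edge of cost $\pi_t-\pi_s$ in series preserves the cost function and makes all costs non-negative. Declare these costs to be fees.

Replace $e$ by the series composition of the two networks. It carries $v\in[0,u_e]$ units with minimum cost $p_e(v)$ and minimum fee $q_e(v)$, and both minima are attained simultaneously. \qed
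\end{proof}

All capacities remain integral. Without a budget, the integral flow problem with convex polynomial costs thus reduces to \emph{one} traditional minimum cost flow computation of polynomial size.

\section{Approximate Representations}

Throughout this section, $f\colon[0,1]\to\mathbb{R}$ is convex with $f(0)=0$, and $0<\varepsilon\le\frac14$. A network \emph{$\varepsilon$-approximates} $f$ if its cost function has domain $[0,1]$ and $|F-F(0)-f|\le\varepsilon$. If $f$ is non-increasing, Lemma~\ref{lem:instance} turns such a network into an instance that $\varepsilon$-approximates $f$.

\subsection{Analytic Curves}

We need the following auxiliary lemma:

\begin{lemma}\label{lem:glue}
Let $k\ge2$ and $2^{-k}\le\eta\le1$, and let $[0,1]$ be cut into $n$ intervals at multiples of $2^{-k}$. Suppose that, for each interval $[x_0,x_0+h]$, there is a real polynomial $p$ of degree at most $k$ with coefficients in $[-2^k,2^k]$ such that
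\[
 |p(y)-f(x_0+hy)|\le\eta\quad\text{and}\quad p''(y)\ge-\eta\qquad\text{for }y\in[0,1].
\]
Then a network with $n\cdot k^{\Oh(1)}$ edges $10n\eta$-approximates $f$.
\end{lemma}

\begin{proof}
Rounding the coefficients of $p$ to multiples of $2^{-4k}$ changes $p$ and $p''$ by at most $\eta$ on $[0,1]$. Adding $\eta'y^2$, where $\eta'\in[\eta,2\eta]$ is a multiple of $2^{-k}$, then gives a convex polynomial $\tilde p$ within $4\eta$ of $f(x_0+hy)$. For $N:=2^{3k}$, linear interpolation of $\tilde p$ at the multiples of $1/N$ adds an error of at most $\eta$.

Apply Corollary~\ref{cor:poly} to $\tilde p(z/N)$, and multiply the bounds by $h/N$ and the costs by $N/h$. The resulting network has domain $[0,h]$, and $F(v)-F(0)$ is within $10\eta$ of the piece $f(x_0+v)-f(x_0)$. By convexity, $f$ is the infimal convolution of its $n$ pieces. Errors at most add up under infimal convolution, so the parallel composition of the $n$ networks shows the claim. \qed
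\end{proof}

The next theorem allows singularities at both ends. Up to affine terms, it covers $e^x$, $x\log x$, $x^p$ for real $p\ge1$, and the quarter circle $-\sqrt{x(2-x)}$.

\begin{theorem}\label{thm:analytic}
Let $f$ be H\"older continuous. Suppose that there are $\gamma\in(0,1]$ and $M$ such that, for each $x\in(0,1)$, the function $f$ has a holomorphic extension bounded by $M$ on the disc of radius $\gamma\min\{x,1-x\}$ around $x$. Then $f$ is $\varepsilon$-approximated by a network with $\Oh(\log^{C}(1/\varepsilon))$ edges, where $C$ is an absolute constant and the hidden factor depends on $f$. If $f$ is non-increasing, the same holds for an instance of \BC.
\end{theorem}

\begin{proof}
Let $\Lambda\ge2/\gamma$ be a fixed power of two and let $j$ be a large integer. For $1\le i<j$, cut each of $[2^{-i-1},2^{-i}]$ and $[1-2^{-i},1-2^{-i-1}]$ into $\Lambda$ equal intervals. Each of these intervals $[x_0,x_0+h]$ satisfies $h\le\frac\gamma2\min\{x_0,1-x_0\}$. By Cauchy's estimate, the coefficient of $y^d$ in the Taylor series of $f(x_0+hy)$ is at most $M2^{-d}$ in absolute value. The Taylor polynomial of degree $j$ thus approximates this function and its non-negative second derivative within $\Oh(j^22^{-j})$ on $[0,1]$. On the remaining intervals $[0,2^{-j}]$ and $[1-2^{-j},1]$, constants approximate $f$ within $2^{-\Omega(j)}$ by H\"older continuity.

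Hence, Lemma~\ref{lem:glue} applies with $n,k=\Oh(j)$ and $\eta=2^{-\Omega(j)}$. Choosing $j=\Theta(\log(1/\varepsilon))$ shows the claim. \qed
\end{proof}

\subsection{Curves of Finite Smoothness}

For a fixed integer $r\ge2$, let $\mathcal{F}_r$ be the set of all $f\in C^r[0,1]$ with $f(0)=0$, $f'\le0$, $f''\ge1$, and $|f^{(i)}|\le4$ for $1\le i\le r$. We now determine how many edges this class requires.

A lower bound does not follow from counting instances, since a single number may store arbitrarily many digits. In fact, deep ReLU networks exploit this to approximate $C^r$-functions with roughly $\varepsilon^{-1/(2r)}$ weights~\cite{YZ}. We show that flows cannot do so. The approach of rounding and then counting is familiar from extended formulations (cf.~\cite{FRT}). Here, a suitable spanning forest lets us round only $\Oh(m)$ numbers.

\begin{lemma}\label{lem:entropy}
Let $\mathcal{G}$ be a set of $4$-Lipschitz functions on $[0,1]$ that vanish at zero and have pairwise distance greater than $3\varepsilon$ in the maximum norm. If each of them is $\varepsilon$-approximated by an instance of \BC with at most $m$ edges and arbitrary real data, then $\log|\mathcal{G}|=\Oh(m\log(m/\varepsilon))$.
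\end{lemma}

\begin{proof}
We assign a short code to each instance and show that it determines the approximated function. By adding edges of capacity zero and identifying $s$ with $t$, we may assume that there are exactly $m$ edges and that flows are circulations.

The polytope $X$ of all flows with $b(x)\le1$ and $c(x)\le0$ contains an optimal flow for each $B\in[0,1]$. For each edge $e$, choose points of $X$ that minimize and maximize $x_e$, and let $x^0\in X$ be the average of these $2m$ points. With $\rho_e:=\min\{x^0_e,u_e-x^0_e\}$, we get
\[
 |x_e-x^0_e|\le2m\rho_e\qquad\text{for all }x\in X.
\]
From now on, we only consider edges with $\rho_e>0$. Number them in order of non-increasing $\rho_e$, and let $T$ be the spanning forest chosen greedily in this order. For $e\notin T$, let $\chi^e$ be the signed incidence vector of its fundamental cycle, with $\chi^e_e=1$. All other edges of this cycle precede $e$, so both $x^0+\rho_e\chi^e$ and $x^0-\rho_e\chi^e$ are flows.

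Let $\beta_e:=\rho_eb(\chi^e)$ and $\gamma_e:=\rho_ec(\chi^e)$. Since fees are non-negative and $b(x^0)\le1$, we have $|\beta_e|\le1$. Both flows thus have a fee of at most two. Halving them shows that their costs are at least $2\Phi(1)\ge-10$. Since $-5\le c(x^0)\le0$, it follows that $|\gamma_e|\le10$.

Let $\delta:=\varepsilon/(1000m^5)$. The code consists of the numbered graph and of the following values, rounded down to multiples of $\delta$:
\begin{itemize}
\item the ratios $\rho_{e+1}/\rho_e\in(0,1]$ of consecutive edges,
\item $b(x^0)$, $c(x^0)$, and $\beta_e,\gamma_e$ for $e\notin T$,
\item $L_e:=\min\{x^0_e/\rho_e,2m\}$ and $U_e:=\min\{(u_e-x^0_e)/\rho_e,2m\}$, which lie in $[1,2m]$.
\end{itemize}
It has $\Oh(m\log(m/\varepsilon))$ bits.

Consider a second instance with the same code, whose data we mark by a tilde. Let $x\in X$ be optimal for a budget $B$ in the first instance and let $z_e:=(x_e-x^0_e)/\rho_e\in[-L_e,U_e]$. Then $x-x^0=\sum_{e\notin T}z_e\rho_e\chi^e$. Define the circulation $y:=\sum_{e\notin T}z_e\tilde\rho_e\chi^e$. If $\chi^e_a\ne0$, then $\rho_e/\rho_a$ is a product of fewer than $m$ consecutive ratios, so it differs from $\tilde\rho_e/\tilde\rho_a$ by at most $m\delta$. Hence,
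\[
 |y_a/\tilde\rho_a-z_a|\le2m^3\delta\qquad\text{for every edge }a.
\]
With $\theta:=3m^3\delta$, we get $-\tilde L_a-\theta\le y_a/\tilde\rho_a\le\tilde U_a+\theta$. Since $\tilde L_a,\tilde U_a\ge1$, the vector $\tilde x:=\tilde x^0+y/(1+\theta)$ is a flow in the second instance. Moreover,
\[
 c(x)=c(x^0)+\sum_{e\notin T}z_e\gamma_e\qquad\text{and}\qquad
 \tilde c(\tilde x)=\tilde c(\tilde x^0)+\sum_{e\notin T}\frac{z_e\tilde\gamma_e}{1+\theta}
\]
differ by at most $\delta+2m^2(\delta+10\theta)\le\xi:=63m^5\delta$, and so do the fees. Thus, $\tilde\Phi(B+\xi)\le\Phi(B)+\xi$.

For the approximated functions $f,\tilde f\in\mathcal{G}$, this yields $\tilde f\le f+2\varepsilon+5\xi$ on $[0,1-\xi]$. By the Lipschitz bound, $\tilde f\le f+2\varepsilon+13\xi\le f+3\varepsilon$ on $[0,1]$. By symmetry, their distance is at most $3\varepsilon$, so $f=\tilde f$. \qed
\end{proof}

\begin{theorem}\label{thm:smooth}
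Each $f\in\mathcal{F}_r$ is $\varepsilon$-approximated by an instance of \BC with $\Oh(\varepsilon^{-1/r}\log^{\Oh(1)}(1/\varepsilon))$ edges. Conversely, for each sufficiently small $\varepsilon$, some $f\in\mathcal{F}_r$ requires $\Omega(\varepsilon^{-1/r}/\log(1/\varepsilon))$ edges, even with real data and fees on all edges.
\end{theorem}

\begin{proof}
For $r=2$, the upper bound is attained by parallel edges. For $r\ge3$, cut $[0,1]$ into intervals of length $h=\Theta(\varepsilon^{1/r})$, where $1/h$ is a power of two. On each interval, let $q$ be the $L^2$-orthogonal projection of $f''$ onto the polynomials of degree at most $r-2$. This projection fixes such polynomials, and its operator norm with respect to the maximum norm depends only on $r$. Taylor's theorem thus gives $|q-f''|=\Oh(h^{r-2})$.

Define $\tilde f\in C^1[0,1]$ by $\tilde f(0)=0$, $\tilde f'(0)=f'(0)$, and $\tilde f''=q$ on each interval. Since $q-f''$ is orthogonal to all affine functions on each interval, $\tilde f-f$ and its derivative vanish at all multiples of $h$. Therefore, $|\tilde f-f|=\Oh(h^r)$. For a small enough constant in the choice of $h$, this error is at most $\varepsilon/2$, and $\tilde f$ is convex because $f''\ge1$. Lemma~\ref{lem:glue}, applied to $\tilde f$ with $n=1/h$, $\eta=\varepsilon h/20$, and $k=\Oh(\log(1/\varepsilon))$, and Lemma~\ref{lem:instance} now yield the upper bound.

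For the lower bound, we use the standard packing of Kolmogorov and Tikhomirov~\cite{KT}. Fix a smooth function $\omega\ne0$ with support in $[0,1]$ whose first $r$ derivatives are bounded by one. For $J\subseteq\{0,\dots,n-1\}$, the function
\[
 f_J(x):=x^2-3x+n^{-r}\sum_{j\in J}\omega(nx-j)
\]
belongs to $\mathcal{F}_r$. For a suitable $n=\Theta(\varepsilon^{-1/r})$, these $2^n$ functions have pairwise distance greater than $3\varepsilon$. If $m$ edges suffice for each of them, Lemma~\ref{lem:entropy} gives $m\log(m/\varepsilon)=\Omega(\varepsilon^{-1/r})$, which shows the claim. \qed
\end{proof}

In particular, parallel edges are optimal up to a logarithmic factor for $r=2$, while they lose a polynomial factor for every $r\ge3$.

\section{Conclusion}

In this paper, we studied which curves arise as Pareto frontiers of small budget-constrained flow problems. Convex polynomials have exact representations of polynomial size, analytic curves need polylogarithmically many edges, and strongly convex curves with $r$ bounded derivatives need $\varepsilon^{-1/r}$ edges in the worst case, up to logarithmic factors.

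Three questions remain open. First, the exponents in our polylogarithmic bounds are large, and we have not tried to optimize them. Second, we do not know whether the dependence on the number of monotone segments in Theorem~\ref{thm:exact} is necessary. Third, some computational hypothesis in that theorem is unavoidable, since the frontier of an instance can be evaluated in polynomial time~\cite{HKT}. It is open whether formulas can be replaced by general Boolean circuits.

\end{document}
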